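\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title[A moment threshold for the MLE]{A moment threshold for the MLE of the
speed of a stationary Markov chain in white noise, over an unbounded
parameter set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A nonconstant function of a stationary irreducible finite Markov chain with
generator $\theta Q$ is observed in white noise, and $\theta$ is estimated by
maximum likelihood. For a bounded parameter interval, Chigansky \cite{Ch}
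proved under mixing, identifiability and regularity conditions that all moments
of the normalized error converge. We determine how much of this survives when
the interval has no upper endpoint. The estimator still exists almost surely,
but for every observation time its $p$-th moment is finite if and only if
$p<\kappa$. Here $\kappa\in(0,\infty)$ is the persistence exponent of an
explicit stationary Gaussian process. If the conditions of \cite{Ch} hold on
bounded intervals, the moments of order $p<\kappa$ converge. The threshold
equals $3/16$ for every two-state chain and is at most $3/16$ for every
reversible chain.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{The model and the main results}
Let $Q$ be an irreducible generator on a finite set, $\mu$ its invariant
distribution, and $h$ a nonconstant real function on that set. The signal $S$
is a Markov chain with generator $\theta Q$ and initial law $\mu$. One observes
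$$
X_t=\int_0^t h(S_r)\,dr+B_t,\qquad 0\le t\le T,
$$
where $B$ is a Brownian motion independent of $S$. Both $Q$ and $h$ are known,
and the speed $\theta$ is to be estimated. Write $\P_\theta$ for the law of the
model and $\theta_0$ for the true value. If $\sigma$ is a stationary chain with
generator $Q$ and $\tilde\E$ is the average over $\sigma$, the likelihood with
respect to the Wiener measure is
\begin{equation}\label{L}
L_T(\theta;X)=\tilde\E\exp\Big\{\int_0^T h(\sigma_{\theta t})\,dX_t
-\frac12\int_0^T h^2(\sigma_{\theta t})\,dt\Big\}.
\end{equation}

Chigansky \cite[Theorem 1.1]{Ch} studied the maximizer $\hat\theta_T$ of the
likelihood over the closure of a \emph{bounded} open set $\varTheta$, for
general families of generators. Let $m^\theta_t$ be the filtering estimate of
$h(S_t)$ computed with parameter $\theta$. His conditions are the following.
\begin{itemize}
\item[(a-1)] The transition rates are positive and of class $C^2$ on
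$\bar\varTheta$.
\item[(a-2)] For each $r>0$, the stationary value of
$\E_{\theta_0}(m^\theta_t-m^{\theta_0}_t)^2$ is bounded away from zero when
$|\theta-\theta_0|\ge r$ and $\theta_0$ stays in a compact subset of
$\varTheta$.
\item[(a-3)] The time average of $(\partial_\theta m_t^{\theta_0})^2$ converges
in probability, and its expectation converges uniformly on compacts, to the
same limit $I(\theta_0)>0$.
\end{itemize}
Under these conditions $\sqrt T(\hat\theta_T-\theta_0)$ converges in law to
$\xi\sim N(0,1/I(\theta_0))$, and
\begin{equation}\label{mom}
\lim_{T\to\infty}\E_{\theta_0}\big|\sqrt T(\hat\theta_T-\theta_0)\big|^p
=\E|\xi|^p
\end{equation}
for every $p>0$. In \cite[Section 4]{Ch} the conditions are checked for the
\emph{telegraph signal}, which switches between $0$ and $1$ at rate $\theta$,
with $h(x)=x$, on every interval $(\tmin,\theta_{\max})$ with
$0<\tmin<\theta_{\max}<\infty$.

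A switching rate has no natural upper bound, and we ask what happens to
\eqref{mom} when none is imposed. From now on $0\le\tmin<\theta_0$, and
$\hat\theta_T$ is any measurable maximizer of $L_T(\cdot\,;X)$ over
$[\tmin,\infty)$.

The answer depends on the signal only through its covariance and spectral
density,
$$
R(u)=\mathrm{Cov}\big(h(\sigma_0),h(\sigma_{|u|})\big),\qquad
f(\omega)=\int_\Real R(u)\cos(\omega u)\,du .
$$
With $W$ a Brownian motion, define the stationary Gaussian process
\begin{equation}\label{Y}
Y(s)=e^{-s/2}\int_0^\infty f(\omega e^{-s})\,dW_\omega,\qquad s\in\Real,
\end{equation}
and its \emph{persistence exponent}
\begin{equation}\label{kappa}
\kappa=\kappa(Q,h)=-\lim_{\tau\to\infty}\frac1\tau
\log\P\Big(\max_{0\le s\le\tau}Y(s)\le0\Big).
\end{equation}
By Lemma \ref{lem-q} the limit exists and $0<\kappa<\infty$.

\begin{thm}\label{thm-tail}
In the above model, for every $T>0$ the likelihood attains its supremum over
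$[\tmin,\infty)$ almost surely, and for all $x\ge16$
\begin{equation}\label{tail}
\frac{c_T}{\log\log x}\,x^{-\kappa}\le\P_{\theta_0}(\hat\theta_T>x)
\le C\big((1+T)\log x\big)^{64\kappa}x^{-\kappa}.
\end{equation}
The positive constants $c_T$ and $C$ do not depend on $x$. For any $T_0>0$,
the same $C$ serves all $T\ge T_0$.
\end{thm}

\begin{thm}\label{thm-mom}
In the same model, let $p>0$.
\begin{enumerate}
\item For every $T>0$, $\E_{\theta_0}|\hat\theta_T-\theta_0|^p<\infty$ if and
only if $p<\kappa$.
\item Suppose that {\rm(a-1)--(a-3)} hold on $(\tmin,M)$ for every finite
$M>\theta_0$. Then $\sqrt T(\hat\theta_T-\theta_0)$ converges in law to $\xi$,
and \eqref{mom} holds if and only if $p<\kappa$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm-kappa}
For every two-state chain $\kappa=3/16$. For every reversible chain
$\kappa\le3/16$. Over all finite state spaces and all pairs $(Q,h)$ with
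positive transition rates, $\inf\kappa=0$ and $\sup\kappa=\infty$.
\end{thm}

\begin{rem}
For the stationary telegraph signal with $\tmin>0$, \eqref{mom} therefore holds
for all $p$ when $\theta_{\max}<\infty$, and exactly for $p<3/16$ when
$\theta_{\max}=\infty$. In the second case the MLE is asymptotically normal
with the efficient variance, but its mean is infinite at every $T$. The
threshold does not depend on $T$, on $\theta_0$ or on the signal-to-noise
ratio.
\end{rem}

\begin{rem}
The mechanism is as follows. Suppose $h$ is centered. As $\theta\to\infty$ the
signal averages out and $L_T(\theta;X)\to1$. The likelihood oscillates on the
way, with $L_T(\theta;X)-1$ close to $\sqrt{T/(2\pi\theta)}\,Y(\log\theta)$.
It thus exceeds its limit somewhere, and the MLE is finite. The oscillations
are damped, so the MLE can exceed $x$ only if $Y$ stays essentially negative
for a time of about $\log x$.
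\end{rem}

\subsection{Bounded versus unbounded parameter sets}
In discrete time, consistency of the MLE for hidden Markov models is proved
over compact or compactified parameter sets in \cite{Le,DMOH}, and asymptotic
normality in \cite{BRR}. In continuous time, the work closest to \cite{Ch} is
that of Khasminskii and Kutoyants \cite{KK}. They estimate both rates of a
two-state signal efficiently by a one-step procedure, with the rates confined
to a known bounded interval.

The Ibragimov--Khasminskii method \cite{IH}, on which \cite{Ch} is based, does
allow unbounded parameter sets. It requires the Hellinger affinity between
$\P_{\theta_0}$ and $\P_\theta$ to decay as $\theta\to\infty$, and here the
affinity has a positive limit. When a jump process is sampled at discrete
times, a limiting model at infinite rates can prevent the MLE from existing;
see Bladt and S{\o}rensen \cite{BS}. Under continuous observation in white
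noise it produces a power tail instead. We know of no earlier determination of
this tail.

Stationary Gaussian approximations of likelihoods over unbounded parameter sets
are familiar from mixture models \cite{Ha,BC}. There the quantity of interest
is the maximum of the Gaussian process, whereas we need the probability that it
stays negative.

For two-state chains the correlation of $Y$ is $1/\cosh(s/2)$. Dembo, Poonen,
Shao and Zeitouni \cite{DPSZ} showed that this process governs the probability
that a random polynomial has no real zero. We borrow from them the idea of
reaching a persistence exponent by strong approximation. The value $3/16$ is
not ours. It was found by Poplavskyi and Schehr \cite{PS} and by FitzGerald,
Tribe and Zaboronski \cite{FTZ}, and is tied to the work of Derrida, Hakim and
Pasquier \cite{DHP}. For persistence exponents in general see \cite{FFM}.

Our contribution is the reduction of the tail of the MLE to a persistence
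problem. The Gaussian approximation is accurate only for large $\theta$, while
a lower bound on the tail requires control of the likelihood at all
$\theta\le x$, on an event of small probability. We obtain this control from
the convexity of \eqref{L} in the observed path, which makes the Gaussian
correlation inequality applicable.

Section \ref{sec-pers} collects the Gaussian tools. Theorems \ref{thm-tail} and
\ref{thm-mom} are proved in Section \ref{sec-proof}, and the examples of
Section \ref{sec-ex} prove Theorem \ref{thm-kappa}. Section \ref{sec-dis}
comments on the scope of the results.

\subsection*{Notation and conventions}
We fix $T_0>0$, take $T\ge T_0$ and put $\bar T=1+T$. The letters $c$ and $C$
stand for positive constants that may change from line to line. Unless stated
otherwise they depend only on $Q,h,\tmin,\theta_0$ and $T_0$. The Wiener
measure is $\P_\infty$, with expectation $\E_\infty$. The $L^p$ norm of a
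random variable is $\|\cdot\|_p$, and $D=\theta\,\partial/\partial\theta$.

\section{The persistence exponent}\label{sec-pers}

On $[0,\infty)$ the function $R$ is a linear combination of terms
$u^me^{-\lambda u}$ with $\mathrm{Re}\,\lambda>0$, and $R(0)>0$. So $f$ is a
nonzero, nonnegative, bounded, even rational function that vanishes at
infinity. In particular
\begin{equation}\label{f}
f(\omega)\le C(1+\omega)^{-2},\qquad |f'(\omega)|\le C(1+\omega)^{-3},
\qquad\omega\ge0 .
\end{equation}
The substitution $\omega=e^u$ shows that $Y$ has the law of the moving average
\begin{equation}\label{MA}
\int_\Real\varphi(u-s)\,dW_u,\qquad \varphi(u)=e^{u/2}f(e^u)\ge0,
\end{equation}
where $\varphi+|\varphi'|\le Ce^{-|u|/2}$. Hence $Y$ is stationary and ergodic
and has absolutely continuous paths. Its correlation function $r$ is
nonnegative, and
\begin{equation}\label{ell}
\ell:=\int_\Real r(s)\,ds=
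\frac{\big(\int_0^\infty f(\omega)\omega^{-1/2}d\omega\big)^2}
{\int_0^\infty f^2(\omega)\,d\omega}<\infty .
\end{equation}
Put $q(\tau,\eta)=\P(\max_{[0,\tau]}Y\le\eta)$ and $q(\tau)=q(\tau,0)$.

\begin{lem}\label{lem-q}
The limit \eqref{kappa} exists, $1/(56\ell)\le\kappa<\infty$, and
\begin{equation}\label{q}
ce^{-\kappa\tau}\le q(\tau)\le e^{-\kappa\tau},\qquad\tau>0 .
\end{equation}
\end{lem}

\begin{proof}
Since $r\ge0$, Slepian's inequality \cite{Sl} gives
$q(\tau+\tau')\ge q(\tau)q(\tau')$. Also $q(0+)=1/2$. By the subadditive lemma
the limit exists and equals $\inf_{\tau>0}\tau^{-1}\log(1/q(\tau))<\infty$.
This proves the upper bound in \eqref{q}. The lower bound is proved in Appendix
\ref{sec-app}.

To bound $\kappa$ from below, note that for $a>0$
$$
\frac1a\int_a^{2a}\sum_{k\ne0}r(k\delta)\,d\delta
=\frac2a\int_0^\infty r(s)\sum_{s/(2a)\le k\le s/a}\frac1k\;ds\le\frac{2\ell}a .
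$$
Taking $a=4\ell$, we find $\delta\le8\ell$ with $\sum_{k\ne0}r(k\delta)\le1/2$.
The correlation matrix of $(Y(k\delta))_{k=1}^n$ then has its spectrum in
$[1/2,3/2]$. The density of the standardized vector is therefore at most
$3^{n/2}$ times that of $N(0,\frac32\mathrm{Id})$. Thus
$q(n\delta)\le(\sqrt3/2)^n$ and
$\kappa\ge\log(2/\sqrt3)/(8\ell)\ge1/(56\ell)$.
\end{proof}

A small change of level does not matter. The proof is the usual
Cameron--Martin argument, as in \cite{AD}.

\begin{lem}\label{lem-level}
As $\tau\to\infty$, $q(\tau,\eta)/q(\tau)\to1$ uniformly over
$|\eta|\le2\tau^{-2}$.
\end{lem}

\begin{proof}
Let $\eta=2\tau^{-2}$ and $c_0=\int_1^ef(u)u^{-1/2}du>0$. Add the function
$$
v(\omega)=(\eta/c_0)\,\omega^{-1/2}\one{1\le\omega\le e^{\tau+1}}
$$
to the white noise in \eqref{Y}. For $s\in[0,\tau]$ this raises $Y(s)$ by
$$
\frac\eta{c_0}\int_{e^{-s}}^{e^{\tau+1-s}}f(u)u^{-1/2}du\ge\eta .
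$$
The $L^2$ norm of $v$ is $\delta=\eta\sqrt{\tau+1}/c_0$, which is less than $1$
for large $\tau$. The $L^{1/\delta}$ norm of the Cameron--Martin density is
then at most $e^{\delta/2}$. By H\"older's inequality,
$$
q(\tau,\eta)\le e^{\delta/2}q(\tau)^{1-\delta},\qquad
q(\tau)\le e^{\delta/2}q(\tau,-\eta)^{1-\delta}.
$$
Since $\delta\log q(\tau)\to0$ and $q(\tau,\cdot)$ is monotone, the claim
follows.
\end{proof}

We also use three published theorems.

\begin{thm}[\cite{FTZ}, Sections 1 and 3.1]\label{FTZ}
Let $g_0,g_1,\dots$ be independent standard normal variables. As
$\eps\downarrow0$, the probability that $\sum_ng_nz^n$ has no zero in
$[-1+2\eps,1-2\eps]$ is asymptotic to a positive constant times $\eps^{3/8}$.
\end{thm}

\begin{thm}[Royen \cite{Ro}, see also \cite{LM}]\label{GCI}
If $\gamma$ is a centered Gaussian measure on $\Real^n$ and $A_1,A_2$ are
closed, convex and symmetric about the origin, then
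$\gamma(A_1\cap A_2)\ge\gamma(A_1)\gamma(A_2)$.
\end{thm}

This extends to $\P_\infty$ by monotone limits, because a nonempty closed
convex symmetric set in a separable Banach space is a countable intersection of
symmetric slabs.

\begin{thm}[Koml\'os, Major and Tusn\'ady \cite{KMT}]\label{KMT}
Let $U_k$ be the partial sums of i.i.d.\ variables with mean zero, variance one
and a moment generating function that is finite near the origin. On an
extension of the probability space there is a Brownian motion $W$ such that,
for all $n\ge1$ and $z>0$,
$$
\P\Big(\max_{k\le n}|U_k-W_k|>C\log n+z\Big)\le Ce^{-cz}.
$$
The constants depend only on the law of the summands.
\end{thm}

\section{The proofs}\label{sec-proof}

Let $\bar h$ be the mean of $h$ under $\mu$. Replacing $h$ by $h-\bar h$ and
$X_t$ by $X_t-\bar ht$ multiplies \eqref{L} by a factor that does not depend on
$\theta$. We may therefore assume $\bar h=0$.

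\subsection{Preliminary results}

Let $C_0[0,T]$ be the space of continuous paths starting at zero, with the
supremum norm. The integrand in \eqref{L} is a step function, so \eqref{L}
makes sense for every path in this space.

\begin{lem}\label{lem-conv}
The function $L_T$ is jointly continuous on $[0,\infty)\times C_0[0,T]$ and
convex in the path. Moreover $0<L_T(\theta;0)<1$ for all $\theta\ge0$.
\end{lem}

\begin{proof}
If $u_1<u_2<\dots$ are the jump times of $\sigma$, then
$$
\int_0^Th(\sigma_{\theta t})\,dX_t=h(\sigma_{\theta T})X_T-
\sum_{u_i\le\theta T}\big(h(\sigma_{u_i})-h(\sigma_{u_i-})\big)X_{u_i/\theta}.
$$
The exponent in \eqref{L} is thus almost surely continuous at any given point
$(\theta,X)$. The number of jumps on a bounded interval has all exponential
moments, so dominated convergence gives the continuity of $L_T$. Convexity
holds because the exponent is affine in $X$. The last claim holds because
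$h\not\equiv0$ and $\mu$ charges every state.
\end{proof}

To pass to suprema in $\theta$ we use the following inequality. If $F$ has
continuous paths and is continuously differentiable as a map from $[y,\infty)$
to $L^p$, then
\begin{equation}\label{sob}
\Big\|\sup_{\theta\ge y}|F(\theta)|\Big\|_p\le\|F(y)\|_p
+\int_y^\infty\|DF(\theta)\|_p\,\frac{d\theta}\theta .
\end{equation}

Expanding the stochastic exponential in \eqref{L} gives the Wiener chaos
decomposition $L_T(\theta;X)=1+\sum_{n\ge2}J_n(\theta;X)$ in $L^2(\P_\infty)$,
where
$$
J_n(\theta;X)=\int_{0<t_1<\dots<t_n<T}
\tilde\E\prod_{i=1}^nh(\sigma_{\theta t_i})\;dX_{t_1}\cdots dX_{t_n}.
$$
The term $n=1$ vanishes because $\bar h=0$.

\begin{lem}\label{lem-chaos}
There is $K\ge1$, depending only on $Q$ and $h$, such that for $\theta>0$,
$n\ge2$ and $j=0,1$
\begin{equation}\label{chaos}
\big\|D^jJ_n(\theta;B)\big\|_2\le
K^n\sum_{1\le k\le n/2}\Big(\frac{T^k}{k!}\Big)^{1/2}\theta^{-(n-k)/2}.
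\end{equation}
\end{lem}

\begin{proof}
Let $H=\mathrm{diag}(h)$, $\Pi=\mathbf 1\mu^\top$ and $\Gamma(u)=e^{uQ}-\Pi$.
By irreducibility, $\|\Gamma(u)\|+u\|\Gamma'(u)\|\le Ce^{-\gamma u}$ for some
$\gamma>0$. With $u_i=t_{i+1}-t_i$, the kernel of $J_n$ is
$$
\mu^\top H\big(\Pi+\Gamma(\theta u_1)\big)H\cdots
H\big(\Pi+\Gamma(\theta u_{n-1})\big)H\mathbf 1 .
$$
Expand it into $2^{n-1}$ terms. In a term with $k-1$ factors $\Pi$, these
factors cut $t_1,\dots,t_n$ into $k$ consecutive groups, and the term
factorizes over the groups. A group with a single point contributes
$\mu^\top H\mathbf1=0$. So only terms with $k\le n/2$ remain.

Such a term and its image under $D$ are bounded by
$C^n\exp(-\gamma\theta\sum u_i)$, where the sum runs over the $n-k$ gaps inside
the groups. Integrate the square of this bound, using as coordinates these gaps
and the $k$ ordered starting points of the groups. The result is at most
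$C^{2n}(T^k/k!)(2\gamma\theta)^{-(n-k)}$. The It\^o isometry and the triangle
inequality give \eqref{chaos}.
\end{proof}

For large $\theta$ the second chaos dominates. We diagonalize it in the Fourier
basis, as in Whittle's approximation of a Gaussian likelihood. Let
$b_0=B_T/\sqrt T$. For $k\ge1$ let $b_k$ and $b_k'$ be the integrals of
$\sqrt{2/T}\cos(2\pi kt/T)$ and $\sqrt{2/T}\sin(2\pi kt/T)$ against $dB_t$ over
$[0,T]$. The variables $\chi_k=(b_k^2+b_k'^2)/2$ are independent and standard
exponential. Put
$$
N=\frac{\theta T}{2\pi},\qquad V(\theta)=\sum_{k\ge1}f(k/N)(\chi_k-1).
$$

\begin{lem}\label{lem-rem}
Let $X_t=B_t+\int_0^tg_s\,ds$, where $g$ is independent of $B$ and
$|g|\le\max|h|$. Let $\rho(\theta)=L_T(\theta;X)-1-V(\theta)/\theta$. For
$p\ge2$ and $y\ge Cp^2\bar T^4$,
$$
\Big\|\sup_{\theta\ge y}\sqrt\theta\,|\rho(\theta)|\Big\|_p
\le Cp^2\bar T^4y^{-1/2}.
$$
\end{lem}

\begin{proof}
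By conditioning we may take $g$ deterministic. The law of $X$ is equivalent to
$\P_\infty$, so the chaos expansion evaluated at $X$ converges in probability.
In view of \eqref{sob}, it suffices to prove
\begin{equation}\label{rho}
\|D^j\rho(\theta)\|_p\le Cp^2\bar T^4/\theta,\qquad
j=0,1,\quad\theta\ge Cp^2\bar T^4 .
\end{equation}

\emph{The terms with $n\ge3$.} Let $I_n(\psi;\cdot)$ be the multiple Wiener
integral of a symmetric kernel $\psi$, and let $\psi_m$ be $\psi$ integrated
against $g$ in $m$ of its variables. The translation formula reads
$$
I_n(\psi;X)=\sum_{m=0}^n\binom nmI_{n-m}(\psi_m;B),
$$
and $\|\psi_m\|_{L^2}\le\|\psi\|_{L^2}\|g\|_{L^2}^m$. By hypercontractivity
\cite{Ja}, the $L^p$ norm on the $k$-th chaos is at most $p^{k/2}$ times the
$L^2$ norm. Hence
$$
\|I_n(\psi;X)\|_p\le\big(\sqrt p+\|g\|_{L^2}\big)^n\|I_n(\psi;B)\|_2 .
$$
We have $\|g\|_{L^2}\le C\sqrt T$. In \eqref{chaos}, $n-k\ge\max(n,4)/2$ when
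$n\ge3$. So for $\theta\ge1$,
$$
\|D^jJ_n(\theta;X)\|_p\le a^n\theta^{-\max(n,4)/4},\qquad
a=C\sqrt p\,\bar T\ge1 .
$$
For $\theta\ge(2a)^4$ the sum over $n\ge3$ converges uniformly and is at most
$3a^4/\theta$. This also justifies termwise differentiation in $L^p$.

\emph{The drift in $J_2$.} The difference $J_2(\theta;X)-J_2(\theta;B)$ equals
$$
\int_0^TG_t\,dB_t+\frac12\int_0^TG_tg_t\,dt,\qquad
G_t=\int_0^TR\big(\theta(t-s)\big)g_s\,ds .
$$
Since $|R(u)|+|uR'(u)|\le Ce^{-\gamma|u|}$, we have $|D^jG_t|\le C/\theta$. The
contribution to \eqref{rho} is at most $C\sqrt p\,\bar T/\theta$.

\emph{Periodization.} We have $J_2(\theta;B)=\frac12I_2(R(\theta(t-s));B)$.
Replace the kernel by
$$
\sum_{m\in\mathbb Z}R\big(\theta(t-s+mT)\big)
=\frac1{\theta T}\sum_{k\in\mathbb Z}f(k/N)e^{2\pi ik(t-s)/T}.
$$
For $\theta T\ge1$, the change in the kernel and its image under $D$ are
bounded by $Ce^{-\gamma\theta(T-|t-s|)}$. This function has norm at most
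$C/\theta$ in $L^2([0,T]^2)$, so the replacement contributes at most
$Cp/\theta$. With the new kernel, $J_2(\theta;B)$ becomes exactly
$$
\frac{V(\theta)}\theta+\frac{f(0)(b_0^2-1)}{2\theta}.
$$
The last term also contributes at most $Cp/\theta$, and \eqref{rho} follows.
\end{proof}

Define the normalized likelihood
$$
Z(\theta;X)=\sqrt{2\pi\theta/T}\,\big(L_T(\theta;X)-1\big).
$$

\begin{prop}\label{prop-sa}
For each $T\ge T_0$, an extension of the probability space carries a copy of
$Y$ such that, for all $y\ge C\bar T^{32}$,
\begin{equation}\label{sa}
\P\Big(\sup_{\theta\ge y}\big|Z(\theta;X)-Y(\log\theta)\big|>y^{-1/8}\Big)
\le\exp(-y^{1/16}).
\end{equation}
The same copy serves for every $X$ as in Lemma \ref{lem-rem} and for $X=-B$.
\end{prop}

\begin{proof}
Let $U_t=\sum_{1\le k\le t}(\chi_k-1)$ and take $W$ from Theorem \ref{KMT}. Put
$$
\Delta=\sup_{t\ge0}\,(1+t)^{-1/4}|U_t-W_t|.
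$$
A union bound over unit intervals gives $\P(\Delta>z)\le Ce^{-cz}$, so
$\|\Delta\|_p\le Cp$. Let $Y^W$ be the process \eqref{Y} built from this $W$.
Summation and integration by parts give
$$
V(\theta)=-\int_0^\infty U_{Nv}f'(v)\,dv,\qquad
\sqrt N\,Y^W(\log N)=-\int_0^\infty W_{Nv}f'(v)\,dv .
$$
By \eqref{f}, for $N\ge1$,
$$
\big|N^{-1/2}V(\theta)-Y^W(\log N)\big|\le C\Delta N^{-1/4}.
$$
Set $Y(s)=Y^W(s+\log(T/2\pi))$, which has the required law by stationarity.
Since $Z=N^{-1/2}V+\sqrt{2\pi\theta/T}\,\rho$, Lemma \ref{lem-rem} bounds the
$L^p$ norm of the supremum in \eqref{sa} by
$$
Cp^2\bar T^4y^{-1/2}+Cpy^{-1/4},
$$
provided that $y\ge Cp^2\bar T^4$.

Take $p=y^{1/16}$ and $y\ge C\bar T^{32}$ with $C$ large. Then
$p^2\bar T^4\le y^{1/4}$, so the proviso holds, and the norm is at most
$Cy^{-3/16}\le e^{-1}y^{-1/8}$. Markov's inequality gives \eqref{sa}. Finally,
the Brownian motion $-B$ has the same variables $\chi_k$ as $B$, and hence the
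same $V$.
\end{proof}

\subsection{The proof of Theorem \ref{thm-tail}}
The theorem is the combination of the next three lemmas.

\begin{lem}\label{lem-ex}
Almost surely under $\P_{\theta_0}$, the supremum of $L_T(\cdot\,;X)$ over
$[\tmin,\infty)$ is attained and is greater than $1$.
\end{lem}

\begin{proof}
By \eqref{sa} with $g=h(S)$, $Z(\theta;X)-Y(\log\theta)\to0$ almost surely.
Stationarity and the Borel--Cantelli lemma give $Y(s)=O(s)$, so
$L_T(\theta;X)\to1$. Ergodicity gives $\limsup_{s\to\infty}Y(s)=\infty$, so
$L_T(\theta;X)>1$ at arbitrarily large $\theta$. The claim follows by
continuity.
\end{proof}

\begin{lem}
The upper bound in \eqref{tail} holds.
\end{lem}

\begin{proof}
Let $y=C_0(\bar T\log x)^{32}$, with $C_0\ge\max(1,\tmin)$ large enough for
\eqref{sa}. Let $\tau=\log(x/y^2)$. The bound to be proved is
$\P_{\theta_0}(\hat\theta_T>x)\le Ce^{-\kappa\tau}$, so we may assume that
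$\tau$ exceeds any fixed constant.

Consider the event on which
$$
\sup_{\theta\ge y}|Z(\theta;X)-Y(\log\theta)|\le y^{-1/8}
\quad\text{and}\quad
\sup_{s\ge0}e^{-s/2}|Y(s+\log x)|\le y^{1/4}.
$$
The second supremum is almost surely finite and its law does not depend on $x$.
By Fernique's theorem it has a Gaussian tail. The event therefore fails with
probability at most $C\exp(-y^{1/16})\le Ce^{-(\log x)^2}$.

On this event, $\theta^{-1/2}Z(\theta;X)\le2x^{-1/2}y^{1/4}$ for all
$\theta\ge x$. The MLE maximizes $\theta^{-1/2}Z(\theta;X)$. So if
$\hat\theta_T>x$, the same inequality holds for $\theta\in[y,x/y]$, where it
gives $Z(\theta;X)\le2y^{-1/4}$. Consequently
$$
Y(s)\le2y^{-1/4}+y^{-1/8}\le2\tau^{-2},\qquad s\in[\log y,\log y+\tau].
$$
By Lemmas \ref{lem-q} and \ref{lem-level}, and since $\tau\le\log x$,
\[
\P_{\theta_0}(\hat\theta_T>x)\le q(\tau,2\tau^{-2})+Ce^{-(\log x)^2}
\le Ce^{-\kappa\tau}.\qedhere
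\]
\end{proof}

\begin{lem}
The lower bound in \eqref{tail} holds.
\end{lem}

\begin{proof}
In this proof $T$ is fixed and constants may depend on it. For $0\le y\le x$
let
$$
\cK_{y,x}=\big\{X\in C_0[0,T]:\ L_T(\theta;X)\le1,\ L_T(\theta;-X)\le1
\text{ for all }\theta\in[y,x]\big\}.
$$
By Lemma \ref{lem-conv} this set is closed, convex and symmetric, and it
contains a ball around the origin. In particular $\P_\infty(\cK_{y,x})>0$.

By Lemma \ref{lem-ex}, $\hat\theta_T>x$ almost surely on $\{X\in\cK_{0,x}\}$.
Using first the symmetry of $\P_\infty$ and then the convexity of the
likelihood,
\begin{equation}\label{transfer}
\begin{split}
\P_{\theta_0}(\hat\theta_T>x)
&\ge\E_\infty\Big[\frac{L_T(\theta_0;X)+L_T(\theta_0;-X)}2\,
\one{X\in\cK_{0,x}}\Big]\\
&\ge L_T(\theta_0;0)\,\P_\infty(\cK_{0,x}).
\end{split}
\end{equation}

Let $y=(\log x)^{32}$ and $\tau=\log(x/y)$. Apply Proposition \ref{prop-sa} to
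$B$ and to $-B$, and then Lemmas \ref{lem-level} and \ref{lem-q}. For all large
$x$,
$$
\P_\infty(\cK_{y,x})\ge q(\tau,-y^{-1/8})-2e^{-(\log x)^2}\ge c\,(y/x)^\kappa .
$$
Since $\cK_{0,x}=\cK_{0,y}\cap\cK_{y,x}$, Theorem \ref{GCI} yields
$$
\P_\infty(\cK_{0,x})\ge c\,(y/x)^\kappa\,\P_\infty(\cK_{0,y}).
$$

Put $\psi(x)=\P_\infty(\cK_{0,x})\,x^\kappa\log\log x$. There is $x_0$ such
that, for $x>x_0$, we have $16\le y\le x/2$ and
$$
\psi(x)\ge c\,\frac{\log\log x}{\log\log y}\,\psi(y)\ge\psi(y).
$$
Finitely many iterations of $x\mapsto y$ lead into $[16,x_0]$, where
$\psi\ge\P_\infty(\cK_{0,x_0})>0$. Thus $\inf_{x\ge16}\psi(x)>0$, and
\eqref{transfer} completes the proof.
\end{proof}

\subsection{The proof of Theorem \ref{thm-mom}}
We need one more estimate, which localizes the MLE as $T\to\infty$.

\begin{lem}\label{lem-loc}
There is $M>\theta_0$ such that $\P_{\theta_0}(\hat\theta_T>M)\le Ce^{-cT}$ for
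all $T\ge T_0$.
\end{lem}

\begin{proof}
Write $L^0_T=L_T(\theta_0;X)$. We first show that, for some $c_1>0$,
\begin{equation}\label{hell}
\E_\infty\sqrt{L^0_T}\le Ce^{-c_1T}.
\end{equation}
The increments of $X$ over unit intervals are stationary and ergodic under both
$\P_{\theta_0}$ and $\P_\infty$, with different variances. The two laws of $X$
are therefore singular on $[0,\infty)$, and $L_T^0\to0$ almost surely under
$\P_\infty$. By uniform integrability, $\E_\infty\sqrt{L^0_T}\to0$.

Let $\bar L_T$ be the maximum, over the initial states, of the likelihood with
parameter $\theta_0$ and that initial state. Then
$L_T^0\le\bar L_T\le L^0_T/\min_i\mu_i$. The Markov property of the signal
gives
$$
\bar L_{T+T'}(X)\le\bar L_T(X)\,\bar L_{T'}(X_{T+\cdot}-X_T),
$$
and the two factors are independent under $\P_\infty$. So
$\E_\infty\sqrt{\bar L_T}$ is bounded, submultiplicative and tends to zero.
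This proves \eqref{hell}.

Next let $\theta\ge4K^2$ and $z=K^4T/\theta$. Sum \eqref{chaos} first over
$n\ge2k$, and then over $k$ with the Cauchy--Schwarz inequality. For $j=0,1$
this gives
$$
\big\|D^j\big(L_T(\theta;B)-1\big)\big\|_2
\le2\sum_{k\ge1}\frac{z^{k/2}}{\sqrt{k!}}
\le2(e^{2z}-1)^{1/2}\le3\sqrt z\,e^z .
$$
Put $L^*=\sup_{\theta\ge M}L_T(\theta;X)$ with $M\ge4K^2$. By \eqref{sob},
$$
\big(\E_\infty(L^*)^2\big)^{1/2}\le Ce^{2K^4T/M}.
$$
If $\hat\theta_T>M$, then $L^*\ge L^0_T$. Therefore
\begin{align*}
\P_{\theta_0}(\hat\theta_T>M)&\le\E_\infty\big[(L^0_T)^{1/4}(L^*)^{3/4}\big]
\le\Big(\E_\infty\sqrt{L_T^0}\Big)^{1/2}\big(\E_\infty(L^*)^2\big)^{3/8}\\
&\le C\exp\Big(-\frac{c_1T}2+\frac{3K^4T}{2M}\Big).
\end{align*}
It remains to take $M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-mom}]
The lower bound in \eqref{tail} gives
$$
\E_{\theta_0}\hat\theta_T^\kappa\ge
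\kappa c_T\int_{16}^\infty\frac{dx}{x\log\log x}=\infty .
$$
The upper bound gives $\E_{\theta_0}\hat\theta_T^p\le C_p\bar T^{64\kappa}$ for
$p<\kappa$. This proves (1), and shows that \eqref{mom} fails for
$p\ge\kappa$.

For (2), take $M$ from Lemma \ref{lem-loc}. Let $\hat\theta^M_T$ equal
$\hat\theta_T$ when $\hat\theta_T\le M$, and let it be the smallest maximizer
over $[\tmin,M]$ otherwise. It is an MLE over $[\tmin,M]$. By
\cite[Theorem 1.1]{Ch}, $\sqrt T(\hat\theta_T^M-\theta_0)$ converges to $\xi$
in law and with all absolute moments. Lemma \ref{lem-loc} transfers the
convergence in law to $\hat\theta_T$.

Let $p<p'<\kappa$. The $p$-th absolute moments of the two normalized errors
differ by at most
$$
T^{p/2}\,\E_{\theta_0}\hat\theta_T^p\one{\hat\theta_T>M}\le
T^{p/2}\big(C_{p'}\bar T^{64\kappa}\big)^{p/p'}\big(Ce^{-cT}\big)^{1-p/p'},
$$
which tends to zero. This proves \eqref{mom}.
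\end{proof}

\section{Examples}\label{sec-ex}
The three examples below prove Theorem \ref{thm-kappa}. Let
$$
Y_0(s)=e^{-s/2}\int_0^\infty\frac{dW_\omega}{1+\omega^2e^{-2s}} .
$$
For $b>0$ we have
$\int_0^\infty(1+\omega^2)^{-1}(1+b^2\omega^2)^{-1}d\omega=\pi/(2+2b)$, so the
correlation function of $Y_0$ is $1/\cosh(s/2)$. If
\begin{equation}\label{mix}
R(u)=\sum_{j=1}^mw_je^{-\lambda_j|u|},\qquad w_j,\lambda_j>0,
\end{equation}
then $f(\omega)=\sum_j2w_j\lambda_j/(\lambda_j^2+\omega^2)$, and \eqref{Y}
becomes
\begin{equation}\label{Ymix}
Y(s)=\sum_{j=1}^m\frac{2w_j}{\sqrt{\lambda_j}}\,Y_0(s+\log\lambda_j).
\end{equation}

\subsection{Two-state chains}
Here \eqref{mix} holds with $m=1$, so $\kappa$ is the exponent of $Y_0$. The
power series in Theorem \ref{FTZ} has covariance $1/(1-zz')$. Under the
substitution $z=\tanh(s/2)$, its correlation becomes $1/\cosh((s-s')/2)$. The
interval $[-1+2\eps,1-2\eps]$ becomes an interval of length
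$\tau=2\log((1-\eps)/\eps)$. By symmetry, the probability of having no zero
there is twice the probability of staying negative. The latter lies between
$q(\tau,-\tau^{-2})$ and $q(\tau)$. Theorem \ref{FTZ} and Lemma \ref{lem-level}
now give $\kappa=3/16$.

\subsection{Reversible chains}
For a reversible chain, \eqref{mix} follows from the spectral theorem. By
\eqref{Ymix}, $Y\le0$ on $[0,\tau]$ whenever $Y_0\le0$ on
$[\min_j\log\lambda_j,\ \tau+\max_j\log\lambda_j]$. Hence $\kappa\le3/16$.

Every covariance of the form \eqref{mix} comes from a reversible chain with
positive rates. To see this, take the state space $\{-1,1\}^m$, the function
$h(z)=\sum_j\sqrt{w_j}\,z_j$, and $0<\delta<\min_j\lambda_j$. Flip the $j$-th
coordinate at rate $(\lambda_j-\delta)/2$, and redraw the whole state uniformly
at rate $\delta$.

We may therefore choose $m=n^2$, $\lambda_j=e^{j/n}$ and
$w_j=\sqrt{\lambda_j}/(2n)$, which gives
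$$
Y(s)=\frac1n\sum_{j=1}^{n^2}Y_0(s+j/n).
$$
The constants in the rest of this section are absolute. The correlation of
$Y_0$ is positive, and counting the pairs with $|i-j|\le n$ gives
$v:=\|Y(0)\|_2\ge c\sqrt n$. The derivative $Y'(0)$ is a Riemann sum for
$\int_0^nY_0'(s)\,ds=Y_0(n)-Y_0(0)$, with $L^2$ error at most
$\|Y_0''(0)\|_2$. Thus $\|Y'(0)\|_2\le C$, and
$$
q(\tau)\ge\P\big(Y(0)\le-v\big)-\P\Big(\int_0^\tau|Y'(s)|\,ds>v\Big)
\ge0.15-\frac{C\tau}{\sqrt n}.
$$
So $q(\tau)\ge0.1$ at $\tau=c\sqrt n$. The upper bound in \eqref{q} gives
$\kappa\le C/\sqrt n$, and hence $\inf\kappa=0$.

\subsection{A rotating chain}
On $\mathbb Z/d\mathbb Z$, $d\ge3$, let the chain step from $j$ to $j+1$ at
rate $1$ and be redrawn uniformly at rate $d^{-2}$. All its transition rates
are positive. For $h(j)=\cos(2\pi j/d)$,
$$
R(u)=\tfrac12e^{-a|u|}\cos(bu),\qquad
a=1-\cos(2\pi/d)+d^{-2},\quad b=\sin(2\pi/d).
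$$
The ratio \eqref{ell} does not change when $f$ or its argument is multiplied by
a positive constant. It can therefore be computed from
$$
f(\omega)=\frac\eps{\eps^2+(\omega-1)^2}+\frac\eps{\eps^2+(\omega+1)^2},
\qquad \eps=\frac ab\le\frac Cd .
$$
For this function $\int_0^\infty f^2\ge\pi/(4\eps)$. Also $\int_0^\infty f=\pi$
and $f\le5\eps$ on $[0,1/2]$, so
$\int_0^\infty f(\omega)\omega^{-1/2}d\omega\le C$. Hence $\ell\le C/d$. Lemma
\ref{lem-q} gives $\kappa\ge cd$, and so $\sup\kappa=\infty$.

\section{A discussion}\label{sec-dis}

Since $\kappa$ is always finite, the boundedness of the parameter set in
\cite{Ch} cannot be dropped, with all moments retained, for any stationary
model of the form $\theta Q$. The loss of moments belongs to the estimator, and
a mild truncation repairs it. Let $M_T\to\infty$ with $\log M_T=o(T)$. Under
the assumptions of Theorem \ref{thm-mom}(2), the estimator
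$\min(\hat\theta_T,M_T)$ satisfies \eqref{mom} for every $p$. Indeed, for large
$T$ it differs from $\hat\theta_T^M$ only on an event of probability at most
$Ce^{-cT}$.

Two questions are left open. First, we have not removed the logarithmic factors
in \eqref{tail}. Second, we have assumed a stationary signal. For other initial
laws the first chaos $J_1$ need not vanish, and at fixed $T$ it can have the
same order $\theta^{-1/2}$ as $J_2$. It is odd in $X$, so the symmetrization in
our lower bound would have to be replaced.

\appendix
\section{A lower bound for the persistence probability}\label{sec-app}

We prove that $q(\tau)\ge ce^{-\kappa\tau}$. For two-state chains this already
follows from Theorem \ref{FTZ}. In general it is what settles the endpoint
$p=\kappa$. The main step is a converse to Slepian's inequality, valid on
average over the point at which the interval is cut.

\begin{lem}\label{lem-app}
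For $\tau\ge1$,
$$
\frac1\tau\int_0^\tau\log\frac{q(\tau)}{q(t)q(\tau-t)}\,dt\le C .
$$
\end{lem}

\begin{proof}
Realize $Y$ as in \eqref{MA}, and let $\tilde W$ be an independent copy of $W$.
For $t\in[0,\tau]$ put
\begin{align*}
Y^-_t(s)&=\int_{u<t}\varphi(u-s)\,dW_u+\int_{u>t}\varphi(u-s)\,d\tilde W_u,\\
Y^+_t(s)&=\int_{u<t}\varphi(u-s)\,d\tilde W_u+\int_{u>t}\varphi(u-s)\,dW_u .
\end{align*}
These two processes are independent of each other, and each has the law of $Y$.
So the event
$$
F_t=\{Y_t^-\le0\text{ on }[0,t],\ Y_t^+\le0\text{ on }[t,\tau]\}
$$
has probability $q(t)q(\tau-t)$.

Let $e_t(u)=e^{-|u-t|/4}$. Define $G_t=(Y_t^--Y)/e_t$ on $(-\infty,t)$ and
$G_t=(Y_t^+-Y)/e_t$ on $(t,\infty)$. Set
$$
\zeta_t=\int_\Real e_t\,d(W+\tilde W),\qquad
\Xi_t=\zeta_t^2+\int_{s\ne t}\big(G_t(s)^2+G_t'(s)^2\big)\,ds .
$$
The Sobolev inequality on each half-line gives $\sup_sG_t(s)^2\le\Xi_t$.

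The variables $G_t(s)$ and $G_t'(s)$ are Wiener integrals over those $u$ that
lie on the opposite side of $t$ from $s$. There $|u-s|=|u-t|+|t-s|$, so their
kernels are bounded by $Ce_t(s)e_t(u)$. It follows that $\E\,\Xi_t\le C$. It
also follows that the quadratic form $\Xi_t$, evaluated at deterministic noises
$w,\tilde w\in L^2(\Real)$, is at most $C\int e_t\,(w^2+\tilde w^2)\,du$.

Consequently $\Xi=\int_0^\tau\Xi_t\,dt$ is a nonnegative Gaussian quadratic
form with trace at most $C\tau$ and operator norm at most $C$. Diagonalizing it
gives $\E e^{c\,\Xi}\le e^{C\tau}$. Let $A=\{\max_{[0,\tau]}Y\le0\}$. By
supermultiplicativity $\P(A)\ge e^{-C\tau}$, and Jensen's inequality yields
\begin{equation}\label{avg}
\E(\Xi\mid A)\le\frac1c\log\frac{\E e^{c\,\Xi}}{\P(A)}\le C\tau .
\end{equation}

Put $k_t=\big(2\E(\Xi_t\mid A)\big)^{1/2}$ and $A_t=A\cap\{\Xi_t\le k_t^2\}$.
By Markov's inequality $\P(A_t)\ge q(\tau)/2$. On $A_t$ we have
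$|\zeta_t|\le k_t$, as well as $Y_t^-\le k_te_t$ on $[0,t]$ and
$Y_t^+\le k_te_t$ on $[t,\tau]$.

Let $1/\lambda=\int\varphi(u)e^{-|u|/4}du$, and subtract $\lambda k_te_t$ from
both white noises. This lowers $Y_t^\pm(s)$ by
$$
\lambda k_t\int_\Real\varphi(u-s)e_t(u)\,du\ge k_te_t(s).
$$
The translate of $A_t$ is therefore contained in $F_t$. Since $\int e_t^2=4$,
the Cameron--Martin formula gives
$$
q(t)q(\tau-t)\ge
\E\Big[\mathbf 1_{A_t}\exp\big(\lambda k_t\zeta_t-4\lambda^2k_t^2\big)\Big]
\ge\tfrac12\,q(\tau)\,e^{-Ck_t^2}.
$$
Take logarithms, integrate over $t$ and use \eqref{avg}.
\end{proof}

Now let $a(\tau)=-\log q(\tau)-\kappa\tau$. This function is nonnegative,
locally bounded, subadditive and $o(\tau)$. Put
$\Phi(\tau)=\int_0^\tau a(t)\,dt$. Lemma \ref{lem-app} says that
$a(\tau)\ge2\Phi(\tau)/\tau-C$ for $\tau\ge1$, that is,
$$
\big(\Phi(\tau)/\tau^2\big)'\ge-C/\tau^2\qquad\text{for almost all }\tau\ge1 .
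$$
Since $\Phi(\tau)/\tau^2\to0$, integration over $[\tau,\infty)$ gives
$\Phi(\tau)\le C\tau$. Averaging the inequality $a(\tau)\le a(t)+a(\tau-t)$
over $t\in[0,\tau]$ gives $a(\tau)\le2\Phi(\tau)/\tau\le2C$. Thus $a$ is
bounded, which is the lower bound in \eqref{q}.

\end{document}
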